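# Likelihood ratio tests in monotone response models beyond contiguous alternatives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the likelihood ratio statistic for the value of a monotone function at a point. The model is conditionally parametric, with a concave log-likelihood and uniform curvature and moment bounds, including four moments for the score. Near the point, the function is confined to a compact parameter interval. The limit law of the statistic is known under contiguous cube-root perturbations of a smooth function. We show that the same Brownian functional, with drift built from the signed root of a Kullback–Leibler divergence, approximates the whole distribution function under every sequence of monotone local alternatives. These need not be smooth or contiguous, and the statistic may diverge. The main step is a finite-sample normal approximation, valid also for non-local alternatives. Its error vanishes when the local scales on the two sides of the point separate, and in particular when the Kullback–Leibler distance of the sample from the null diverges. In that regime we give explicit centring and scaling for sufficiently strong and for sufficiently weak alternatives.

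*Key words:* asymptotic normality, concave majorant, fixed alternatives, likelihood ratio statistic, local alternatives, monotone response model, uniform approximation

## 1. Introduction and background

Let $(X_1,Z_1),\dots,(X_n,Z_n)$ be i.i.d., where $X_i$ has conditional density $p(x,\psi(Z_i))$. The family $\{p(\cdot,\theta):\theta\in\Theta\}$ is known, $\Theta$ is an open interval, and $\psi$ is an unknown non-decreasing function. We write $T_n=2\log\lambda_n$ for the likelihood ratio statistic (LRS) for $H_0:\psi(z_0)=\theta_0$.

When $\psi'(z_0)>0$, the null limit of $T_n$ is a parameter-free functional of Brownian motion with parabolic drift (Banerjee & Wellner, 2001; Banerjee, 2007). Theorem 3 of Banerjee (2005) gives the limit under

$$\psi_n(z)=\psi_0(z)+n^{-1/3}B_n\big(n^{1/3}(z-z_0)\big),\tag{1}$$

where the $B_n$ are smooth, share a compact support and converge uniformly to some $B$. The proof transfers null expansions by contiguity. For fixed alternatives, that paper states a law of large numbers for $T_n/n$.

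The null theory has since been extended to monotone densities (Groeneboom & Jongbloed, 2015) and to functions with vanishing derivatives (Deng *et al.*, 2021). Mallick *et al.* (2023) treat the isotonic estimator in triangular arrays with general limiting drifts, and the hypothesis of our theorem 1 is modelled on theirs. For diverging statistics, the closest work is that of Han *et al.* (2022). They obtain normal approximations in the Gaussian sequence model when the null is a point or a subspace, using ideas of Chatterjee (2009) and Goldstein *et al.* (2017). We use their method in the last step of theorem 2. To our knowledge, none of these results gives the distribution of $T_n$ under general non-contiguous alternatives.

Our extension of Banerjee's theorem is theorem 3. Under the assumptions below, it approximates the law of $T_n$ in Kolmogorov distance under all local alternatives, whatever their shape or rate. The difficult case is that of a diverging statistic, whose centre must be located to within a vanishing fraction of its standard deviation.

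### Assumptions

Let $l=\log p$, let dots denote $\theta$-derivatives, and put

$$m(\eta,\theta)=E_\eta\dot l(X,\theta),\qquad I(\eta,\theta)=-E_\eta\ddot l(X,\theta).$$

By an affine change of parameter we take $\theta_0=0$ and $I(0,0)=1$. Fix compact intervals $J_0\subset J_1\subset J$, each interior to the next, with $0$ interior to $J_0$. Fix also a set $\Theta_*$ with $J\subset\Theta_*\subset\Theta$.

**(C1)** The densities have a common support, on which $l(x,\cdot)$ is concave, bounded above and twice continuously differentiable. Moreover, $m(\eta,\eta)=0$ for all $\eta$, and $E_0\dot l(X,0)^2=1$.

**(C2)** On $\Theta_*\times J$, the function $I$ is bounded away from $0$ and $\infty$, and $E_\eta\dot l(X,\theta)^2$ is bounded. Both are continuous at $(0,0)$. The variables $\dot l(X,\eta)^2$, with $X\sim p(\cdot,\eta)$, are uniformly integrable for $\eta$ near $0$.

**(C3)** The function $l(x,\cdot)$ has three continuous derivatives, and
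$$\sup_{\eta\in\Theta_*}E_\eta\sup_{\theta\in J}\{\dot l(X,\theta)^4+\ddot l(X,\theta)^2+|l'''(X,\theta)|\}<\infty.$$

These conditions hold in regular natural exponential families with $\Theta_*$ compact. They also hold for binary responses with success probability ranging over $(0,1)$, as with current status data. Unlike those of Banerjee (2005), our bounds apply over the whole range of $\psi$, and (C3) requires more moments. Theorem 1 does not use (C3).

The distribution function $F$ of $Z$ is continuous. Fix $z_\pm$ with $F(z_-)<F(z_0)<F(z_+)$. At stage $n$, the true function $\psi_n$ belongs to the class $\mathcal M$ of non-decreasing $\Theta_*$-valued functions with $\psi(z_\pm)\in J_0$. The likelihood is maximized over all non-decreasing $\Theta$-valued functions.

Positive constants $c,C$, and those implicit in $\asymp$, do not depend on $n$ or $\psi_n$.

For $\eta,\theta\in J$ we have $m(\eta,\theta)=\int_\theta^\eta I(\eta,y)\,dy$. For $\eta\notin J$, concavity gives the sign of $m(\eta,\cdot)$ at the nearer endpoint of $J$, and we can integrate from there. Thus, for $\eta\in\Theta_*$ and $\theta\in J_1$,

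$$c(|\eta-\theta|\wedge1)\le \operatorname{sign}(\eta-\theta)\,m(\eta,\theta)\le C|\eta-\theta|.\tag{2}$$

Also $m(\eta,\theta)\sim\eta-\theta$ as $\eta,\theta\to0$. The divergence $\mathcal K(\eta)=E_\eta\{l(X,\eta)-l(X,0)\}$ satisfies $\mathcal K(\eta)\asymp\eta^2$ on $J$.

### Local scales

The points $t_i=n\{F(Z_i)-F(z_0)\}$ are uniform on an interval $\mathcal T_n$ of length $n$. Let $f_n(t)=\psi_n(F^{-1}(F(z_0)+t/n))$ on $\mathcal T_n$, with $f_n=-\infty$ to its left and $f_n=\infty$ to its right. We use the right-continuous version. Define

$$h^+=\sup\{t>0:\sqrt t f_n(t)\le1\},\qquad h^-=\sup\{t>0:-\sqrt t f_n(-t)\le1\},$$

and put $\Delta_n=|\log(h^-/h^+)|$, $\alpha=(h^-)^{-1/2}$ and $\beta=(h^+)^{-1/2}$. Then $c\le h^\pm\le n$, and by monotonicity

$$f_n\le-\alpha\ \text{ on }(-\infty,-h^-),\qquad -\alpha\le f_n\le\beta\ \text{ on }[-h^-,h^+),\qquad f_n\ge\beta\ \text{ on }[h^+,\infty).\tag{3}$$

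The null function closest to $\psi_n$ in Kullback–Leibler distance is $\tilde\psi_n$, equal to $\psi_n\wedge0$ left of $z_0$ and $\psi_n\vee0$ right of it (Banerjee, 2005, section 3). Set

$$Q_n=2\sum_i\{l(X_i,\psi_n(Z_i))-l(X_i,\tilde\psi_n(Z_i))\},\qquad K_n=EQ_n,\qquad \nu_n=K_n+\Delta_n.$$

From (3) and the bounds on $h^\pm$,

$$K_n\le Ce^{\Delta_n}\le C'n.\tag{4}$$

Section 2 contains the approximation theorems, followed by the lemmas they use. Section 3 evaluates the centring and scaling, and section 4 discusses contiguity and what remains open.

## 2. Behaviour of the LRS under general sequences of alternatives

For $t\in\mathcal T_n$ let

$$S_\theta(t)=\sum_i\dot l(X_i,\theta)\{1(t_i\le t)-1(t_i\le0)\},$$
$$L(\theta)=\sup_{t\le0}\{-S_\theta(t)\},\qquad R(\theta)=\sup_{t\ge0}\{-S_\theta(t)\}.$$

Both suprema are non-negative, $L$ is non-increasing and $R$ is non-decreasing. Lemma 1 gives the exact formula

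$$T_n=2\int_{\theta>0}(L-R)_+\,d\theta+2\int_{\theta<0}(R-L)_+\,d\theta.\tag{5}$$

The *drift* of a process is the derivative of its mean, and its *noise* is its centred version. The drift of $S_\theta$ is $m(f_n(t),\theta)$.

Call a non-decreasing $f:\mathbb R\to[-\infty,\infty]$ *admissible* if it is finite near $0$ and takes both strictly negative and strictly positive values. Let $W$ be two-sided Brownian motion. Define $\mathbb D(f)$ as the right side of (5), with $\theta$ ranging over $\mathbb R$, when $S_\theta$ is replaced by

$$Y_\theta(t)=W(t)+\int_0^t\{f(u)-\theta\}\,du$$

on the interior of $\{|f|<\infty\}$. It is finite, because $L(0),R(0)<\infty$, while $R(\theta)$ and $L(-\theta)$ tend to infinity with $\theta$.

Suppose $f$ is finite with $f(\pm\infty)=\pm\infty$. Let $\hat f$ and $\hat f^0$ be the unconstrained and constrained convex minorant slope processes of $Y_0$, as in Banerjee (2005). For almost every $\theta>0$, the derivative of $(L-R)_+=L\vee R-R$ is the difference of the minimizers of $Y_\theta$ over $\mathbb R$ and over $[0,\infty)$. This is minus the length of $\{\hat f>\theta\ge\hat f^0\}$. Integrating by parts, and treating $\theta<0$ likewise, gives the familiar form $\mathbb D(f)=\int\{\hat f^2-(\hat f^0)^2\}$.

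**Theorem 1**

*Assume (C1) and (C2), and let $\psi_n\in\mathcal M$. Suppose that $h_n^{1/2}f_n(h_nt)\to f(t)$ for almost every $t$, where $h_n\to\infty$ and $f$ is admissible. Then $T_n\to_d\mathbb D(f)$, and $\mathbb D(f)$ has no atoms.*

*Proof.* Fix $x$, and put $\theta=xh_n^{-1/2}$ and $Y_{n,x}(t)=h_n^{-1/2}S_\theta(h_nt)$. On a compact interval interior to $\{|f|<\infty\}$, the monotone functions $h_n^{1/2}f_n(h_n\cdot)$ are eventually uniformly bounded. Hence $EY_{n,x}\to EY_x$ uniformly there.

The difference $\delta=\dot l(X,\theta)-\dot l(X,\eta)$ has constant sign, so $E_\eta|\delta|=|m(\eta,\theta)|\to0$ as $\eta,\theta\to0$. Since $\delta$ is bounded in $L_2$, uniform integrability gives $E_\eta\delta\dot l(X,\eta)\to0$. Continuity of the second moment then gives $E_\eta\delta^2\to0$.

By lemma 2(a), the noise may therefore be computed from the scores $\dot l(X_i,f_n(t_i))$. Given the design, these are independent and centred, with variances tending to one and uniformly integrable squares. Lindeberg's invariance principle and the law of large numbers for the design counts give $Y_{n,x}\to_dY_x$ uniformly on such intervals, jointly for finitely many $x$.

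To pass to suprema over $t\ge0$, let $t^*=\sup\{t:f(t)<\infty\}$. There are three cases.

* If $t^*=\infty$ and $x>f(\infty)$, the limiting supremum is infinite, and convergence on compacts suffices.
* If $t^*=\infty$ and $x<f(\infty)$, then by (2) the drift of $Y_{n,x}$ eventually exceeds some $d>0$ beyond some $t_0$. By lemma 2(b), the probability that $Y_{n,x}$ falls below $Y_{n,x}(t_0)$ after time $t'$ is at most $C/\{d^2(t'-t_0)\}$.
* If $t^*<\infty$, the drift on $t\ge0$ is bounded below. The largest decrease on $[t^*-\epsilon,t^*+\epsilon]$ thus has mean $O(\sqrt\epsilon)$. Beyond $t^*+\epsilon$ the drift tends uniformly to infinity, so the further decrease is $o_p(1)$ by lemma 2(b).

The left side is symmetric. So the rescaled pair $(L,R)$ converges in finite-dimensional distribution, with values in $[0,\infty]^2$, at all $x\ne f(\pm\infty)$.

Substitute $\theta=xh_n^{-1/2}$ in (5). Each integrand is monotone, and is bounded by the tight rescaled variable $L(0)\vee R(0)$. With probability as close to one as we please, it eventually vanishes outside a fixed bounded interval. Approximation by Riemann sums gives the convergence.

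Finally, write $W(t)=W^\circ(t)+\zeta\{(-\epsilon)\vee t\wedge\epsilon\}$, with $\zeta$ normal and independent of $W^\circ$. For almost every $W^\circ$, the functions $L$ and $R$ are positive for all $\zeta$, and are convex and finite near $0$. Increasing $\zeta$ strictly increases $L$ and strictly decreases $R$ wherever they are finite. The first integral in (5) minus the second is therefore strictly increasing in $\zeta$. At most one of them is non-zero, so $\mathbb D(f)$ takes each value for at most two values of $\zeta$. ∎

For the alternatives (1), with a design density $p_Z$ continuous and positive at $z_0$, take $h_n=n^{2/3}$. Then $f(t)=\psi_0'(z_0)u+B(u)$ with $u=t/p_Z(z_0)$, and Brownian scaling gives Banerjee's limit. The contribution of $B$ is the oriented integral $\int_0^uB$, which for $u<0$ corrects a sign in the printed formula. It is now enough that $B_n\to B$ almost everywhere and that $f$ be admissible.

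When $\Delta_n\to\infty$, no rescaling of $f_n$ has an admissible limit, and a different argument is needed. Reflecting $z$ and $\theta$ if necessary, suppose that $h^-\ge h^+$. Put

$$g(s)=f_n(-s)\quad(s>0),\qquad N=\lfloor h^-\rfloor,\qquad \theta_*=f_n(0)_+,\qquad A=\theta_*+\epsilon_0\beta.$$

Here $\epsilon_0\in(0,1]$ is a constant so small that always $A\in J_1$. By (3), $\epsilon_0\beta\le A\le2\beta$. For $\eta\in J$ define

$$q_\eta(x)=\int_0^1\dot l(x,u\eta)\,du,\qquad w(\eta)=(\operatorname{Var}_\eta q_\eta)^{1/2},\qquad \xi_\eta=\frac{q_\eta-E_\eta q_\eta}{w(\eta)},\qquad v(\eta)=\eta w(\eta).$$

Let $\mathcal C=\{u\in\mathbb R^N:A\ge u_1\ge\dots\ge u_N\ge0\}$, and define $\gamma\in\mathcal C$ by $\gamma_k=g(k)_+$. For a standard normal vector $\zeta\in\mathbb R^N$, set

$$\Xi=\max_{u\in\mathcal C}\{2\langle\zeta,u-\gamma\rangle-\|u-\gamma\|^2\},\qquad G=2\sum_kv(\gamma_k)\zeta_k+\Xi.\tag{6}$$

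With $\mathbf Z=(Z_1,\dots,Z_n)$, the centring and scaling are

$$\mu_n=K_n+E\Xi,\qquad \sigma_n^2=\operatorname{Var}E(Q_n\mid\mathbf Z)+\operatorname{Var}G.\tag{7}$$

**Theorem 2**

*Assume (C1)–(C3). There is a constant $\Delta_0$ such that, for every $n$ and every $\psi_n\in\mathcal M$ with $\Delta_n\ge\Delta_0$,*

$$\sup_x|P(T_n\le\mu_n+\sigma_nx)-\Phi(x)|\le C\nu_n^{-1/16},\tag{8}$$

*where $\Phi$ is the standard normal distribution function. Moreover,*

$$\mu_n\asymp\sigma_n^2\asymp\nu_n,\qquad 0\le\mu_n-K_n\le C\nu_n^{1/3}\Delta_n^{2/3}.\tag{9}$$

*Proof.* We drop the subscripts of $\nu_n$ and $\Delta_n$. For $\Delta_0$ large, $\alpha$ is small and $g$ takes values in $J_0$ on $(0,h^-]$. By (3), the terms of $Q_n$ with $t_i>0$ have total mean and variance at most $Ch^+\alpha^2\le C$. Hence

$$\kappa:=1+\int_0^\infty g_+^2\asymp1+K_n\le C\nu.$$

For $\theta>0$ let $\tau(\theta)$ be the length of $\{g>\theta\}$, so that $\tau(\theta)\le h^-\wedge(\kappa/\theta^2)$. Write $\Sigma_\theta(s)=-S_\theta(-s)$. This process has drift $m(g(s),\theta)$ and supremum $L(\theta)$.

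We use two consequences of lemma 2 repeatedly. The noise on an interval of length $h$ has expected supremum at most $C\sqrt h$. A stretch with drift at most $-d$ adds at most $C/d$ to an expected supremum.

We write $U\approx U'$ if, outside an event of probability at most $C\nu^{-1/8}$, the difference $|U-U'|$ is bounded by a variable of mean at most $C\nu^{3/8}$.

*Step 1: reduction to one side.* Splitting at $t=h^+$, and using (2) and (3), gives

$$ER(\theta)\le C(\beta h^++\sqrt{h^+}+1/\beta)\le C/\beta\qquad(0\le\theta\le A\wedge\beta/2).$$

Splitting at $s=\tau(\beta/4)$ gives $EL(\theta)\le C\kappa/\beta$ for $\beta/2\le\theta\le A$. Further, $EL(\theta)\le C/(\theta-\theta_*)$ on $(\theta_*,A]$, and $ER(\theta)\le C/(\theta_*-\theta)$ on $(0,\theta_*)$. Therefore

$$E\int_0^AL\wedge R\le C+C\int_0^A\min\Big(\frac\kappa\beta,\frac1{|\theta-\theta_*|}\Big)d\theta\le C\log(2\kappa).$$

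Let $r=\nu^{1/8}\ge2$ and $\theta'=r\beta\wedge\max J_1$. If $R(\theta')\ge L(A)$, then $\int_{\theta>A}(L-R)_+\le r\beta L(A)$, and this bound has mean at most $Cr$.

When $\theta'=r\beta$, the variable $-S_{\theta'}(h^+)$ has mean at least $cr/\beta$ and variance at most $C/\beta^2$. Otherwise $-S_{\theta'}(n\{F(z_+)-F(z_0)\})$ has mean at least $cn$ and variance at most $Cn$. Since $EL(A)\le C/\beta\le C\sqrt n$ and $r\le C\sqrt n$, both cases give $P\{R(\theta')<L(A)\}\le C/r$.

The same argument applies on the left at $(-r\alpha)\vee\min J_1$, using $ER(0)\le C/\alpha$. It bounds the second integral in (5) by $r\alpha R(0)$ outside an event of probability $C/r$. Thus $T_n\approx2\int_0^AL(\theta)\,d\theta$.

*Step 2: the gain from maximization.* Put $\Sigma^*_\theta(k)=\sum_{j\le k}(\gamma_j+\zeta_j-\theta)$ and

$$V(\theta)=L(\theta)-\Sigma_\theta(\tau(\theta)),\qquad V^*(\theta)=\max_{0\le k\le N}\Sigma^*_\theta(k)-\Sigma^*_\theta(\lfloor\tau(\theta)\rfloor).$$

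By Fubini's theorem, $2\int_0^A\Sigma_\theta(\tau(\theta))\,d\theta$ is almost surely the part of $Q_n$ with $t_i<0$. The level-set argument of lemma 1, applied to (6), gives $\Xi=2\int_0^AV^*$. Hence

$$T_n\approx Q_n+2\int_0^AV=Q_n+\Xi+2\int_0^A(V-V^*).\tag{10}$$

Let $\alpha\le a\le A$, $\theta\in[a,2a\wedge A]$ and $0<d\le a/2$. Moving away from $\tau(\theta)$ in either direction, $\Sigma_\theta$ has non-positive drift. Outside $[\tau(\theta+d),\tau(\theta-d)]$ this drift is at most $-cd$. The same applies to $\Sigma^*_\theta$, so

$$E\{V(\theta)+V^*(\theta)\}\le C\{\tau(\theta-d)-\tau(\theta+d)\}^{1/2}+C/d.$$

The difference in braces integrates over $[a,2a]$ to at most $2d\tau(a/2)$. Set $\omega_a=1+a^2\tau(a/2)\le5\kappa$ and choose $d=a\omega_a^{-1/3}/2$. By the Cauchy–Schwarz inequality,

$$E\int_a^{2a\wedge A}(V+V^*)\le C\omega_a^{1/3}.\tag{11}$$

For $\theta\le\alpha$, splitting at $h^-$ gives $E(V+V^*)\le C/\alpha$. There are at most $C\Delta$ points $a=2^j\alpha$ in $[\alpha,A]$. Over these, $\sum_a\omega_a\le C\Delta+C\int\theta\tau(\theta)\,d\theta\le C\nu$. Hölder's inequality gives $E\Xi\le C\nu^{1/3}\Delta^{2/3}$, which is the last assertion of (9).

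*Step 3: coupling.* For $s\le h^-$ let $M(s)=\sum_{-s<t_i<0}\xi_{f_n(t_i)}(X_i)$. Given $\mathbf Z$, the summands are independent and standardized, with bounded fourth moments by lemma 3.

Apply the Skorokhod embedding conditionally on $\mathbf Z$. On a suitable probability space, $M(s)=W(\mathsf T(s))$ for a Brownian motion $W$ independent of $\mathbf Z$. The jumps of $\mathsf T$ are conditionally independent, with mean one and bounded variance. Doob's inequality, together with lemma 2(a) for the design counts, gives $E\sup_{s\le H}|\mathsf T(s)-s|^2\le CH$.

For $H\ge1$, the event that $\sup_{s\le H}|\mathsf T(s)-s|>H^{2/3}$ has probability at most $CH^{-1/3}$. By Cauchy–Schwarz it contributes at most $CH^{1/3}$ to $E\sup_{s\le H}|M-W|$. Off this event, the Brownian modulus of continuity contributes at most $CH^{1/3}\sqrt{\log(2H)}$. Thus, for all $H\le h^-$,

$$E\sup_{s\le H}\{|M(s)-W(s)|+|W(s)-W(\lfloor s\rfloor)|\}\le C(1+H)^{3/8}.\tag{12}$$

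Take $\zeta_k=W(k)-W(k-1)$. The function $v$ is Lipschitz by lemma 3. The part of $Q_n-E(Q_n\mid\mathbf Z)$ with $t_i<0$ equals $2\int_0^Av'(\theta)M(\tau(\theta))\,d\theta$, while

$$\sum_kv(\gamma_k)\zeta_k=\int_0^Av'(\theta)W(\lfloor\tau(\theta)\rfloor)\,d\theta.$$

Since $\int_0^A(1+\kappa/\theta^2)^{3/8}d\theta\le C\kappa^{3/8}$, we conclude that

$$Q_n\approx E(Q_n\mid\mathbf Z)+2\sum_kv(\gamma_k)\zeta_k.\tag{13}$$

*Step 4: comparison of $V$ and $V^*$.* Let $\theta_1=C_1\alpha\sqrt\kappa$ and $\theta_2=1/(C_1\kappa^2)$, with $C_1$ a large constant. The part of $[\alpha,A]$ outside $[\theta_1,\theta_2]$ is covered by $C\log(2\kappa)$ dyadic intervals. By (11), this part and $[0,\alpha]$ contribute at most $C\kappa^{1/3}\log(2\kappa)$ to $E\int|V-V^*|$.

Now fix $\theta\in[\theta_1,\theta_2\wedge A]$ and put $H=\theta^{-5/2}\wedge N$. The choice of $C_1$ ensures that $\tau(\theta/2)\le H/2$. Restrict the maximum in $V$ to the window $\mathcal I=[\tau(\sqrt\theta),H]$, and the maximum in $V^*$ to the integer parts of its points.

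Leftwards from $\tau(\sqrt\theta)$ the drift is at most $-c\sqrt\theta$. Rightwards from $H/2$ it is at most $-c\theta$. By lemma 2(c), the restriction changes each maximum by at most $C\{\theta^{-1/2}+(\theta^3H)^{-1}\}$ in mean.

Define

$$D(s)=\int_{\tau(\theta)}^s(\theta-g_+)\ge0,\qquad U(y)=\sup_{s\in\mathcal I}\{W(s)-W(\tau(\theta))-yD(s)\}.$$

By monotonicity, $\sum_{j\le s}(\gamma_j-\theta)$ and $\int_0^s(g_+-\theta)$ differ by at most $C$. So, by (12), the restricted $V^*$ is within $CH^{3/8}$ of $U(1)$ in $L_1$.

In the interior of $\mathcal I$ we have $-\alpha\le g\le\sqrt\theta$. By lemmas 3(c) and 2(a), replacing the noise increments of $\Sigma_\theta$ on $\mathcal I$ by those of $M$ costs $C\sqrt{\theta H}$. Replacing $M$ by $W$ costs $CH^{3/8}$. By lemma 3(a),

$$m(g,\theta)=(g_+-\theta)\{1+O(\sqrt\theta+\alpha/\theta)\}.$$

Up to these errors, the restricted $V$ therefore lies between $U(1+\delta)$ and $U(1-\delta)$, where $\delta=C(\sqrt\theta+\alpha/\theta)$. For $C_1$ large, $\delta\le1/4$.

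The function $U$ is convex, non-increasing and non-negative, so $U(1-\delta)-U(1+\delta)\le8\delta U(1/2)$. Splitting at $\tau(\theta/2)$ gives $EU(1/2)\le C\sqrt\kappa/\theta$. Altogether,

$$\begin{aligned}E|V(\theta)-V^*(\theta)|&\le C\{\theta^{-1/2}+(\theta^3H)^{-1}+H^{3/8}+\sqrt{\theta H}+\delta\sqrt\kappa/\theta\}\\&\le C\{\theta^{-15/16}+\alpha\sqrt\kappa\,\theta^{-2}\}.\end{aligned}$$

The integral of this bound over $[\theta_1,\theta_2]$ is at most $C$. With (10) and (13), we have proved

$$T_n\approx E(Q_n\mid\mathbf Z)+G,\qquad G\text{ independent of }\mathbf Z.\tag{14}$$

*Step 5: normality of $G$.* Let $\Pi$ be the projection onto $\mathcal C$, and let $\hat u=\Pi(\gamma+\zeta)$ be the maximizer in (6). Then $\nabla G=2\{v(\gamma)+\hat u-\gamma\}$, which is 2-Lipschitz in $\zeta$. The projection inequality gives $\|\hat u-\gamma\|^2\le\Xi$. By the Gaussian Poincaré inequality,

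$$\operatorname{Var}G\le E\|\nabla G\|^2\le C(\kappa+E\Xi)\le C\nu.$$

For a lower bound we use $\operatorname{Var}G\ge\|E\nabla G\|^2$, which follows from Bessel's inequality. Suppose first that $\kappa\ge C_2\Delta$, with $C_2$ large. As $\|\gamma\|^2\ge\kappa-C$, step 2 gives

$$\tfrac12\|E\nabla G\|\ge\|v(\gamma)\|-(E\Xi)^{1/2}\ge c\sqrt\nu.$$

For the other case we need a bound on $\hat u$. This vector is the antitonic regression of $\gamma+\zeta$, clipped to $[0,A]$. As $\gamma\ge0$, the min–max formula gives, for $2k\le N$,

$$\hat u_k\ge A\wedge\min_{1\le i\le k}\frac{W(2k)-W(i-1)}{2k-i+1}.$$

The event $W(2k)-\max_{s\le k}W(s)\ge\sqrt k$ has a fixed positive probability, and $A\ge\epsilon_0\beta$. Hence

$$E\hat u_k\ge ck^{-1/2}\qquad(h^+\le k\le N/2).\tag{15}$$

Also $|v(\gamma_k)-\gamma_k|\le C\gamma_k^2\le C\kappa/k$. So $E\partial_kG\ge ck^{-1/2}$ for $C\kappa^2h^+\le k\le N/2$. If $\kappa<C_2\Delta$ and $\Delta_0$ is large, it follows that

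$$\|E\nabla G\|^2\ge c(\Delta-2\log\kappa-C)\ge c'\nu.$$

Thus $\operatorname{Var}G\asymp\nu$ in both cases. Moreover, (15) gives $E\Xi\ge\|E\hat u-\gamma\|^2\ge c\Delta-\kappa$. Together with $K_n\le\mu_n\le C\nu$, this yields $\mu_n\asymp\nu$.

Theorem 2.2 of Chatterjee (2009) concerns a $C^2$ function $G$ of a standard normal vector, with finite fourth moment. It bounds the total variation distance to the normal law with the same mean and variance by

$$2\sqrt5\,(E\|\nabla G\|^4)^{1/4}(E\|\nabla^2G\|_{\rm op}^4)^{1/4}/\operatorname{Var}G.$$

By mollification it applies here, with the Hessian norm replaced by $2$. Since $\|\nabla G\|$ is 2-Lipschitz, its $L_4$ norm is at most $C\sqrt\nu$. The distance is therefore at most $C\nu^{-1/2}$.

Finally, $E(Q_n\mid\mathbf Z)$ is a sum of bounded i.i.d. variables, with variance at most $CK_n$. So $\sigma_n^2\asymp\nu$. Replace $G$ by its normal approximation, viewed as a sum of many small independent terms, and apply the Berry–Esseen theorem. This shows that the right side of (14) is within $C\nu^{-1/2}$ of $N(\mu_n,\sigma_n^2)$ in Kolmogorov distance. The error in (14) exceeds $\nu^{7/16}$ with probability at most $C\nu^{-1/16}$, and (8) follows. ∎

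We now come to the uniform approximation. Call $\psi_n$ a sequence of *local alternatives* if $f_n(t)\to0$ for each fixed $t$. With a continuous positive design density at $z_0$, this says only that $\psi_n(z_0+t/n)\to\theta_0$ for each $t$.

On a small fixed interval around $0$, define

$$\varrho(\eta)=\operatorname{sign}(\eta)\sqrt{2\mathcal K(\eta)}.$$

Extend $\varrho$ continuously with slope one outside this interval, and put $\varrho(\pm\infty)=\pm\infty$. By lemma 3(b), $\varrho$ is Lipschitz with $\varrho'(\eta)=1+O(|\eta|)$ almost everywhere. We choose the interval so that $1/2\le\varrho'\le2$.

**Theorem 3**

*Assume (C1)–(C3). For every sequence of local alternatives $\psi_n\in\mathcal M$,*

$$\sup_x\big|P(T_n\le x)-P\{\mathbb D(\varrho\circ f_n)\le x\}\big|\to0.$$

*Proof.* Locality implies $h^\pm\to\infty$. By a change of variable, $\mathbb D(\varrho\circ f_n)$ is the right side of (5) with $d\theta$ replaced by $\varrho'(\theta)\,d\theta$ and with

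$$S_\theta(t)=W(t)+\int_0^t\{\varrho(f_n(u))-\varrho(\theta)\}\,du,\qquad t\in\mathcal T_n.$$

The drift function $m(\eta,\theta)=\varrho(\eta)-\varrho(\theta)$ satisfies (2) and lemma 3(a), and the noise satisfies lemma 2. Passing to subsequences, it suffices to treat two cases.

Suppose $\Delta_n$ is bounded, and take $h_n=h^+$. By Helly's theorem, $h_n^{1/2}f_n(h_n\cdot)$ converges almost everywhere along a further subsequence. By (3), its limit $f$ is admissible. Theorem 1 gives $T_n\to_d\mathbb D(f)$. Its proof also gives $\mathbb D(\varrho\circ f_n)\to_d\mathbb D(f)$, with Brownian scaling in place of the invariance principle. The limit has no atoms, so both distribution functions converge uniformly.

Suppose instead that $\Delta_n\to\infty$, with $h^-\ge h^+$. Each summand of $E(Q_n\mid\mathbf Z)$ lies in $[0,C\beta^2]$, so the variance of the sum is at most $C\beta^2K_n=o(\nu_n)$. By (14),

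$$T_n=K_n+G+o_p(\sqrt{\nu_n}).$$

For the Brownian model, rename $-W(-s)$ as $W(s)$ and take $M=W$. The estimates in steps 1, 2 and 4 use only the drift and noise properties just listed, together with (12). The noise replacement in step 4 is now exact. By step 1 and Fubini's theorem,

$$\mathbb D(\varrho\circ f_n)\approx\int_0^\infty\varrho(g_+)^2+2\int_0^\infty\varrho(g_+)\,dW+2\int_0^AV\varrho'\,d\theta.$$

By (11), $E\int_0^AV|\varrho'-1|\le C\kappa^{1/3}$. By step 4, $2\int_0^AV\approx\Xi$. Replacing $\varrho$ by $v$ in the stochastic integral makes a centred error of variance at most $C\int g_+^4\le C\beta^2\kappa=o(\nu_n)$. Discretizing as in step 3, we obtain

$$\mathbb D(\varrho\circ f_n)=\int_0^\infty\varrho(g_+)^2+G+o_p(\sqrt{\nu_n}).\tag{16}$$

Since $g\le\beta\to0$, the integral is eventually $2\int\mathcal K(g_+)=K_n+O(1)$. By step 5, both statistics are asymptotically standard normal after the same centring and scaling. ∎

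The signed root cannot be replaced by its linear approximation, although the two are indistinguishable under (1). Take Poisson responses with the natural parameter, and $\psi_n=\psi_0+\delta_n\in\mathcal M$, with $\psi_0$ and the design as in (1). Let $\delta_n\downarrow0$ with $n\delta_n^5\to\infty$. Expansion (16) also holds when $\varrho$ is the identity. But $K_n-\int g_+^2$ has order $n\delta_n^4$, while $\sqrt{\nu_n}$ has the smaller order $(n\delta_n^3)^{1/2}$. The Kolmogorov distance between $T_n$ and $\mathbb D(f_n)$ therefore tends to one.

### Technical lemmas

The first lemma uses the known device of solving an isotonic problem one level set at a time; see Jordan *et al.* (2019).

**Lemma 1**

*Under (C1), identity (5) holds almost surely.*

*Proof.* First restrict the fitted values $u_i$ to a compact subinterval of $\Theta$ containing $0$. Let $t(\theta)$ be a cut separating the design points with $u_i\le\theta$ from those with $u_i>\theta$. Integrating the scores over this subinterval gives

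$$\sum_i\{l(X_i,u_i)-l(X_i,0)\}=\text{constant}-\int S_\theta(t(\theta))\,d\theta,$$

where the constant does not depend on $u$. Monotone fits correspond to non-decreasing families of cuts. The null constraint requires $t(\theta)\ge0$ for $\theta>0$ and $t(\theta)\le0$ for $\theta<0$.

For $t<t'$, concavity makes $S_\theta(t)-S_\theta(t')$ non-decreasing in $\theta$. Among the finitely many distinct cuts, the rightmost maximizer of $-S_\theta$ is thus non-decreasing in $\theta$, with or without the constraint. We may therefore maximize separately at each level. The unconstrained maximum is $L\vee R$. The constrained maximum is $R$ for $\theta>0$ and $L$ for $\theta<0$. Subtract, and let the subinterval increase to $\Theta$. ∎

**Lemma 2**

*Let $p\in\{2,4\}$, and suppose $E(|\phi(X_i,t_i)|^p\mid t_i)\le1$. Let $M(s)$ be the centred sum of $\phi(X_i,t_i)$ over the $t_i$ within distance $s$ of a fixed point, on a given side of it. Alternatively, let $M$ be Brownian motion. Then, for $h,y\ge0$ and $0<d\le1$:*

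(a) $E\sup_{s\le h}|M(s)|^p\le C(h+h^{p/2})$;

(b) $P[\sup_{s\ge h}\{|M(s)|-ds\}>y]\le C(dy+d^2h)^{-p/2}$;

(c) *if $p=4$, then* $E\sup_{s\ge h}\{|M(s)|-ds\}_+\le C/\{d(1+d^2h)\}$.

*Proof.* Part (a) is standard for Brownian motion. For the sum, symmetrize and apply the inequalities of Doob and Khintchine conditionally on the data. This bounds the left side by $CE(\sum\phi^2)^{p/2}$, where the sum is over an interval of length $h$. Expanding gives (a).

For (b), put $H=h+y/d$. We may assume $d^2H\ge1$, so that $H\ge1$. For $s\ge h$ we have $y+ds\ge d(H\vee s)$. Apply (a) and Markov's inequality on $[0,2^jH]$, and sum over $j\ge0$. Integrating the minimum of one and the bound in (b) over $y$ gives (c). ∎

**Lemma 3**

*Under (C1)–(C3), the following hold uniformly for $\eta,\theta\in J$:*

(a) $m(\eta,\theta)=(\eta-\theta)\{1+O(|\eta|+|\theta|)\}$;

(b) *$w(\eta)$ and $2\mathcal K(\eta)/\eta^2$ are positive Lipschitz functions, equal to one at $0$;*

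(c) $E_\eta\xi_\eta^4\le C$ *and* $E_\eta\{\dot l(X,\theta)-\xi_\eta\}^2\le C(\eta^2+\theta^2)$.

*Proof.* The squared Hellinger distance $\mathsf H^2(\eta,\eta')$ is at most the Kullback–Leibler divergence, hence at most $C(\eta-\eta')^2$. By Cauchy–Schwarz,

$$|E_\eta\phi-E_{\eta'}\phi|\le\mathsf H(\eta,\eta')\,(2E_\eta\phi^2+2E_{\eta'}\phi^2)^{1/2}.\tag{17}$$

Together with (C3), this makes $I$ Lipschitz on $J^2$. Part (a) follows. So does the claim about $\mathcal K$, since $\mathcal K(\eta)/\eta^2=\int_0^1uI(\eta,u\eta)\,du$.

Next, $|q_\eta|\le\sup_J|\dot l|$ and $|q_\eta-q_{\eta'}|\le|\eta-\eta'|\sup_J|\ddot l|$. Applying (17) to $q_\eta$ and $q_\eta^2$ shows that $w^2$ is Lipschitz. We have $w(0)=1$, and $w(\eta)>0$ for $\eta\ne0$ because $\eta q_\eta$ is a non-constant log-likelihood ratio. This proves (b).

Part (c) follows from (b), (C3), the bound $|\dot l(\cdot,\theta)-q_\eta|\le(|\theta|+|\eta|)\sup_J|\ddot l|$, and $E_\eta q_\eta=\mathcal K(\eta)/\eta=O(|\eta|)$. ∎

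## 3. Behaviour of the LRS under fixed, intermediate and weak alternatives

The constants (7) can be made explicit when $K_n$ is large or small relative to $\Delta_n$. Recall from (4) that $K_n\to\infty$ forces $\Delta_n\to\infty$. Put

$$b_n=\int_0^\infty\{f_n(-t)_++f_n(t)_-\}\,t^{-1/2}\,dt.$$

**Theorem 4**

*Assume (C1)–(C3), and let $\psi_n\in\mathcal M$ with $\Delta_n\to\infty$.*

(a) *If $K_n/\Delta_n^4\to\infty$, then*
$$\frac{T_n-K_n}{(\operatorname{Var}Q_n)^{1/2}}\to_dN(0,1).$$
*In every such model, this conclusion fails for some sequence with $K_n\sim\Delta_n^4$.*

(b) *If $K_n=o(\Delta_n^{1/2})$, then*
$$\frac{T_n-\frac12\Delta_n-\frac43\sqrt{2/\pi}\;b_n}{(3\Delta_n/2)^{1/2}}\to_dN(0,1).$$

*Proof.* We keep the notation of theorem 2.

(a) By (9), $E\Xi=o(\sqrt{K_n})$. By the Poincaré inequality, $\operatorname{Var}\Xi\le4E\|\hat u-\gamma\|^2\le4E\Xi$. Since $v(g_+)^2$ has bounded variation, $4\|v(\gamma)\|^2=E\operatorname{Var}(Q_n\mid\mathbf Z)+O(1)$. Hence $\sigma_n^2\sim\operatorname{Var}Q_n$, and (8) gives the limit.

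For the counterexample, take $h^+=n^{1/3}$, $h^-=n^{2/3}$ and $a=\Delta_n^{3/2}$. On $\mathcal T_n$ set

$$f_n(t)=\begin{cases}-\alpha,&t<-h^-,\\ \beta\wedge a|t|^{-1/2},&-h^-\le t<0,\\ \beta,&t\ge0.\end{cases}\tag{18}$$

Then $K_n\sim a^2(1+\Delta_n-2\log a)\sim\Delta_n^4$. For $2a\alpha\le\theta<\beta$ we have $\tau(\theta)=a^2/\theta^2\le h^-/4$.

Consider the $k=\lfloor a^{4/3}/(4\theta^2)\rfloor$ steps following $\lfloor\tau(\theta)\rfloor$. Over these steps, the mean of $\Sigma^*_\theta$ falls by at most $k^2\theta^3/a^2\le\sqrt k/8$. Therefore

$$EV^*(\theta)\ge\{(2\pi)^{-1/2}-1/8\}\sqrt k\ge ca^{2/3}/\theta.$$

Integration gives $\mu_n-K_n\ge c\Delta_n^2\ge c'\sigma_n$. We still have $\operatorname{Var}\Xi=o(K_n)$, so $\sigma_n^2\sim\operatorname{Var}Q_n$. By (8), the conclusion fails.

(b) Let $\Gamma(y)=\max_{u\in\mathcal C}\{2\langle y,u\rangle-\|u\|^2\}$. This function has the 2-Lipschitz gradient $2\Pi y$, and $\Xi=\Gamma(\gamma+\zeta)-2\langle\zeta,\gamma\rangle-\|\gamma\|^2$. Expand $\Gamma$ to first order at $\zeta$, and apply the Poincaré inequality to $G-\Gamma(\zeta)$. This gives

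$$\mu_n=E\Gamma(\zeta)+2E\langle\Pi\zeta,\gamma\rangle+O(\kappa),\qquad \sigma_n=\{\operatorname{Var}\Gamma(\zeta)\}^{1/2}+O(\sqrt\kappa).\tag{19}$$

Consider the concave majorant of the walk $W(0),\dots,W(N)$. A face of length $k$ and increment $z\sqrt k$ contributes

$$\varphi_k(z)=z_+^2-(z-A\sqrt k)_+^2$$

to $\Gamma(\zeta)$. The unordered face lengths have the law of the cycle lengths of a uniform permutation of $N$ objects. Given the lengths, the unordered faces carry independent increments, each distributed as $W(k)$ for length $k$ (Abramson & Pitman, 2011, theorem 1).

The cycle counts $c_k$ satisfy $Ec_k=1/k$ and $Ec_j\{c_k-1(j=k)\}=1(j+k\le N)/(jk)$. Also, $\sum1/(jk)$ over $j,k\le N<j+k$ is bounded. Hence

$$E\Gamma(\zeta)=\sum_{k\le N}\frac{E\varphi_k(\zeta_1)}k,\qquad \operatorname{Var}\Gamma(\zeta)=\sum_{k\le N}\frac{E\varphi_k(\zeta_1)^2}k+O(1).$$

For $kA^2\le1$, both moments are $O(A\sqrt k)$. For $kA^2>1$, they are $1/2$ and $3/2$ respectively, up to $O(1/(kA^2))$. As $\log(NA^2)=\Delta_n+O(1)$, the mean is $\Delta_n/2+O(1)$ and the variance is $3\Delta_n/2+O(1)$.

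It remains to evaluate the linear term in (19). Let $\bar W$ be the least concave majorant of $W$ on $[0,\infty)$. Its slope at time one has density $4[\Phi'(x)-x\{1-\Phi(x)\}]$ on $x>0$ (Groeneboom, 1983), with mean $\frac23\sqrt{2/\pi}$. By scaling, $E\bar W(s)=\frac43\sqrt{2s/\pi}$.

Let $\bar W_N$ be the least non-decreasing concave majorant on $[0,\infty)$ of the points $(k,W(k))$, $0\le k\le N$. Let $\omega=\sup_s\{W(s)-W(\lfloor s\rfloor)\}/(1+s)^{3/8}$, which is integrable. Then

$$\bar W_N(s)\le\bar W(s)\le\bar W_N(s)+\omega(1+s)^{3/8}+s\sup_{t\ge N}W(t)/t,$$

because the right side is a concave majorant of $W$. The last supremum has mean at most $C\alpha$.

The vector $\Pi\zeta$ consists of the slopes of $\bar W_N$ capped at $A$. Capping changes their partial sums by at most $\sup_s\{W(s)-As\}$, which has mean $1/(2A)$. So, for $s\le h^-$,

$$\Big|E\sum_{k\le s}(\Pi\zeta)_k-\tfrac43\sqrt{2s/\pi}\Big|\le C(\beta^{-1}+s^{3/8}+\alpha s).$$

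Put $s=\tau(\theta)$ and integrate over $(0,A)$. We have $\alpha\int\tau=\alpha\int g_+\le\sqrt\kappa$. By (3), $2\int\sqrt\tau=\int g_+(s)s^{-1/2}ds=b_n+O(1)$. Therefore

$$2E\langle\Pi\zeta,\gamma\rangle=\tfrac43\sqrt{2/\pi}\;b_n+O(\sqrt\kappa).$$

As $\kappa=o(\Delta_n^{1/2})$, the result follows from (19) and (8). ∎

By (4), part (a) applies whenever $K_n/\log^4n\to\infty$. This includes every fixed alternative in $\mathcal M$ at positive Kullback–Leibler distance from the null. Under (C1)–(C3), it thus sharpens theorem 4 of Banerjee (2005) to a central limit theorem, without differentiability of $\psi$. For shifts $\psi_0+\delta_n\in\mathcal M$ in the setting of (1), with $\delta_n\downarrow0$ and $n\delta_n^3\to\infty$, we have $\Delta_n=\log K_n+O(1)$. Part (a) then covers the entire range beyond the cube-root scale.

Part (b) gives the local power when the two scales differ. Logarithmic means and variances for concave majorant statistics go back to Groeneboom & Pyke (1983); the term in $b_n$ describes the effect of the alternative.

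To interpret it, note that $\tilde\psi_n$ has the same $\Delta_n$ as $\psi_n$, and has $b_n=0$. For local alternatives with $K_n\to K\in(0,\infty)$, (3) and Cauchy–Schwarz give $b_n\le\{1+o(1)\}\sqrt{K\Delta_n}$. Equality holds asymptotically for (18) with $a^2=K/\Delta_n$. The largest standardized shift of $T_n$ from $\tilde\psi_n$ to $\psi_n$ is therefore $\{64K/(27\pi)\}^{1/2}$, whereas the Neyman–Pearson statistic $Q_n$ has shift $\sqrt K$. In this regime, the LRS calibrated at $\tilde\psi_n$ has maximal efficiency $64/(27\pi)\approx0.755$.

## 4. Comments

Banerjee (2005) asks whether square-integrable perturbations give contiguity, and what the weakest condition is. The classical Hellinger argument answers this under (C1) and (C2) when $\psi_0$ and $\psi_n$ take values in $J$. The two sequences of product measures are mutually contiguous exactly when

$$n\int(\psi_n-\psi_0)^2\,dF=O(1).$$

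This condition bounds both Kullback–Leibler divergences, which implies contiguity. Conversely, (17) with $\phi=\dot l(\cdot,\eta)$ gives $\mathsf H(\eta,\eta')\ge c|\eta-\eta'|$. If the condition fails, the Hellinger affinity of the products thus tends to zero along a subsequence. In particular, $B_n=B\in L_2$ in (1) gives contiguity when the design density is bounded.

We do not claim that the exponent $1/16$ in (8) is optimal. For $K_n$ between $\Delta_n^{1/2}$ and $\Delta_n^4$, theorem 2 proves normality, but we have no closed form for the Gaussian expectation in (7). Sequences with both $h^-$ and $h^+$ bounded, such as a fixed function jumping across $\theta_0$ at $z_0$, are not covered. They are not local alternatives, and the statistic is then governed by a bounded number of observations.

## References

Abramson, J. & Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.* **20**, 651–682.

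Banerjee, M. (2005). Likelihood ratio tests under local and fixed alternatives in monotone function problems. *Scand. J. Statist.* **32**, 507–525.

Banerjee, M. (2007). Likelihood based inference for monotone response models. *Ann. Statist.* **35**, 931–956.

Banerjee, M. & Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. *Ann. Statist.* **29**, 1699–1731.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* **143**, 1–40.

Deng, H., Han, Q. & Zhang, C.-H. (2021). Confidence intervals for multiple isotonic regression and other monotone models. *Ann. Statist.* **49**, 2021–2052.

Goldstein, L., Nourdin, I. & Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Ann. Appl. Probab.* **27**, 1–47.

Groeneboom, P. (1983). The concave majorant of Brownian motion. *Ann. Probab.* **11**, 1016–1027.

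Groeneboom, P. & Jongbloed, G. (2015). Nonparametric confidence intervals for monotone functions. *Ann. Statist.* **43**, 2019–2054.

Groeneboom, P. & Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* **11**, 328–345.

Han, Q., Sen, B. & Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. *Ann. Statist.* **50**, 376–406.

Jordan, A. I., Mühlemann, A. & Ziegel, J. F. (2019). Optimal solutions to the isotonic regression problem. arXiv:1904.04761.

Mallick, S., Sarkar, S. & Kuchibhotla, A. K. (2023). Generalized asymptotic limit theory and inference for isotonic regression. arXiv:2310.20058.
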